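# When Congestion Forces Dictatorship: Deterministic Facility Location Beyond the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies congested facility location in dimension $d\ge2$. Each agent pays its distance to the facility plus a penalty that grows as the facility approaches its rivals. We assume that rivalry is mutual and that each agent's penalty weights sum to less than one. The weights may be arbitrarily small. We prove a Gibbard–Satterthwaite theorem for this model. In $\mathbb R^d$, all deterministic, onto, ex post incentive compatible mechanisms are dictatorships if and only if the rivalry graph has at most one isolated agent and no component consisting of two agents with equal weights. The "if" direction holds on every closed convex region with nonempty interior, and it assumes neither continuity nor anonymity. As a consequence, for $n\ge3$ agents in groups, on a region of diameter one, the best deterministic strategyproof approximation ratio for social cost is exactly $n-1$ in the worst case over the externality factors. This value is approached as congestion tends to zero, although without congestion the median achieves $\sqrt2$ on a rectangle. On a rectangle, randomization recovers $\sqrt2+O(\sqrt\beta)$ when each agent's weights sum to at most $\beta\le1/16$.

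## 1 Introduction

Facility location is a standard example of a domain that escapes the Gibbard–Satterthwaite theorem [8, 19]. If agents care only about their distance to the facility, the median is strategyproof and optimal on a line [15, 18]. The coordinate-wise median is strategyproof and has a constant approximation ratio in every Euclidean space [10].

Peng and Zhou [17] observed that users of a facility also compete for it. A sports team, for instance, wants a court near itself and far from the teams with which it must share bookings. They added this congestion to the agents' costs and showed that, on an interval, median mechanisms continue to work. A weighted median is even optimal when groups are public.

Courts and parking lots, however, are placed on a map. There an agent may profit from moving the facility sideways, since this barely changes its own distance and can inconvenience a rival. One might expect small congestion to require only a small correction to the median. After all, the planner knows the congestion weights and can learn the rivals' positions from their reports. This raises the following question:

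*Beyond the line, can a planner who knows how agents compete aggregate their locations truthfully, at least when congestion is small?*

For deterministic mechanisms that can select every location, we show that the answer is no, with two exceptions that we identify exactly. This holds even if truthful reporting only has to be optimal when all other agents are truthful.

### 1.1 Our Contribution

We work in a closed convex region $X\subseteq\mathbb R^d$ with nonempty interior, where $d\ge2$. We allow any network of mutual rivalries in which each agent's weights sum to less than one. This includes disjoint groups as in [17], as well as the overlapping groups and inter-group congestion that [17] leaves for future work.

- **Dictatorship** (deterministic, onto, ex post incentive compatible mechanisms):
  - *Structure.* Call an agent exceptional if it has no rivals or lies in a two-agent component with equal weights. Either the mechanism is a dictatorship, or exceptional agents exist and determine the outcome whenever they agree (Theorem 1).
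  - *Classification.* With at most one exceptional agent, only dictatorships remain. For $X=\mathbb R^d$, every other network admits a non-dictatorial mechanism (Theorem 2).
- **Minimizing Social Cost** (disjoint groups, $n\ge3$, diameter one):
  - *Deterministic mechanisms.* In the worst case over the externality factors, the optimal strategyproof ratio is $n-1$, whether groups are public or private (Proposition 3 and Theorems 3 and 4).
  - *Randomized mechanisms.* On a rectangle, a lottery restores a ratio close to $\sqrt2$ when congestion is small (Theorem 5).

| Setting | Location private | Location and group private |
|---|---|---|
| Interval, deterministic [17] | UB: $1$ | UB: $2$ |
| Rectangle, no congestion, deterministic [9] | UB: $\sqrt2$ | UB: $\sqrt2$ |
| $d\ge2$, deterministic | UB: $n-1$, LB: $n-1$ (†) | UB: $n-1$, LB: $n-1$ (‡) |
| Rectangle, randomized, total weights $\le\beta\le\frac1{16}$ | UB: $\sqrt2+O(\sqrt\beta)$ | UB: $\sqrt2+O(\sqrt\beta)$ |

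*Table 1: Social cost. The lower bounds are approached as the externality factor tends to zero. (†) For strategyproof mechanisms and for onto ex post incentive compatible mechanisms. (‡) For all ex post incentive compatible mechanisms.*

The proof examines the outcomes that one agent can obtain near a point where others are gathered. At small scales these outcomes form a cone. If the agent chooses a point on the boundary of this cone, its first-order condition prescribes an angle at the facility. Congestion makes that angle incompatible with the other incentive constraints.

### 1.2 Related Work

Approximate mechanism design for facility location began with Procaccia and Tennenholtz [18]; see [5] for a survey. Externalities on the line were studied by Li et al. [14], by Wang, Zhou and Li [21], and by Peng and Zhou [17], whose cost function we use. Without externalities, Kim and Roush [13] characterized continuous anonymous strategyproof mechanisms in the plane. The coordinate-wise median has ratio at most $\sqrt2$ in the plane [9] and at most $\sqrt{6\sqrt3-8}$ in all dimensions [10]. Jia [12] recently proved it optimal among deterministic anonymous mechanisms, and Barak [1] improved on it by randomizing.

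The closest impossibility theorems are those of Border and Jordan [3] and L. Zhou [22]. They derive dictatorship from private-value domains in which many different preferences share the same ideal point. Here an agent's only private information is a point, and the profile of points determines every preference. With plain Euclidean costs, dictatorship is known under the stronger requirement of group strategyproofness [4, 20]. For interdependent values, Jehiel et al. [11] proved a generic impossibility of ex post implementation with money, and Feng, Niemeyer and Wu [6] proved an impossibility without money. Both concern finitely many alternatives, whereas we treat a specific family of costs on a continuum.

We use the option-set method of Laffond and of Barberà and Peleg [2, 4], together with the classical language of decisive coalitions. Our two-agent mechanism adapts the cone rules known for Euclidean preferences [4, 13]. Our randomized mechanism mixes in a strictly truthful rule, an idea from [16] that was applied to externalities in [7].

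## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents. Let $X\subseteq\mathbb R^d$, $d\ge2$, be closed and convex with nonempty interior. Agent $i$ has a location $x_i\in X$, and $\mathbf x=(x_1,\dots,x_n)$ is the profile. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, and $[a,b]$ for a segment. The cost of agent $i$ for a facility at $y\in X$ is

$$c_i(y,\mathbf x)=\|y-x_i\|+\sum_{k\ne i}\alpha_{ik}\bigl(1-\|y-x_k\|\bigr).$$

The weights $\alpha_{ik}\ge0$ are public, and throughout we assume

$$\alpha_{ik}>0\iff\alpha_{ki}>0,\qquad\qquad \beta_i:=\sum_{k\ne i}\alpha_{ik}<1 .$$

In the *group model* of [17], the agents are partitioned into groups $G_j$ with externality factors $\alpha_j$. The weight $\alpha_{ik}$ is $\alpha_j$ if $i,k\in G_j$, and zero if they are in different groups. The condition $\beta_i<1$ is then the strict form of the *Consistency of Aversion* condition $\alpha_j(|G_j|-1)\le1$.

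Agents $i$ and $k$ are *rivals* if $\alpha_{ik}>0$, and this relation defines the *rivalry graph*. A connected component is *exceptional* if it is an isolated agent or a *symmetric pair*, meaning a component $\{i,k\}$ with $\alpha_{ik}=\alpha_{ki}$. All other components are *regular*.

A mechanism is a function $f:X^n\to X$. Randomization appears only in Section 4.3.

**Definition 1.** A mechanism is **ex post incentive compatible** (EPIC) if $c_i(f(\mathbf x),\mathbf x)\le c_i(f(x_i',\mathbf x_{-i}),\mathbf x)$ for all $i$, $\mathbf x$ and $x_i'$. It is **strategyproof** (SP) if $c_i(f(x_i,\mathbf x'_{-i}),\mathbf x)\le c_i(f(\mathbf x'),\mathbf x)$ for all $i$, $\mathbf x$ and $\mathbf x'$.

SP is the notion used in [17]. It implies EPIC, so an impossibility result for EPIC is the stronger one.

**Definition 2.** A nonempty set $D\subseteq N$ is **decisive** if, for every $p\in X$, the outcome is $p$ whenever all members of $D$ report $p$. A set is **losing** if its complement is decisive. Agent $i$ is a **dictator** if $\{i\}$ is decisive, and $f$ is then a **dictatorship**.

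Put $\beta=\max_i\beta_i$, $\lambda=(1+\beta)/(1-\beta)$ and $L=\lambda^n$. When the other agents are fixed, the cost of agent $i$ equals $\|y-x_i\|-h(y)$ up to a constant, where $h$ is $\beta$-Lipschitz. If $i$ weakly prefers $y$ to $w$, then $\|y-x_i\|\le\|w-x_i\|+\beta\|y-w\|$. The triangle inequality then gives

$$\|y-x_i\|\le\lambda\|w-x_i\|.\tag{1}$$

In particular, $x_i$ is the unique favorite location of agent $i$, and every dictatorship is SP.

## 3 Dictatorship

**Theorem 1.** *Let $f$ be onto and EPIC, and let $H$ be the union of the regular components. Then either some agent in $H$ is a dictator, or $H$ is losing.*

**Theorem 2.** *If the rivalry graph has no symmetric pair and at most one isolated agent, then every onto EPIC mechanism is a dictatorship. For $X=\mathbb R^d$, the converse also holds.*

In the group model, for example, only dictatorships remain as soon as every group has at least three members and a positive factor.

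In Sections 3.1–3.3, $f$ is onto and EPIC. We first find an agent who is a dictator or losing. We then show that losing sets grow along the edges of the rivalry graph. The lemmas are proved in the Appendix.

### 3.1 Option Sets

The *option set* of $S\subseteq N$ is $O_S(\mathbf x_{-S})=\{f(\mathbf x_S,\mathbf x_{-S}):\mathbf x_S\in X^S\}$. We write $p^S$ when every member of $S$ reports $p$.

**Lemma 1.**

*(a) If $w\in O_S(\mathbf x_{-S})$, then $\|f(p^S,\mathbf x_{-S})-p\|\le L\|w-p\|$ for all $p\in X$.*

*(b) The set $O_S(\mathbf x_{-S})$ is closed, and it contains $w$ if and only if $f(w^S,\mathbf x_{-S})=w$. In particular, the empty set is losing.*

*(c) If $S\ne N$ is not losing, then $f(w^S,b^{N\setminus S})=w$ for some interior point $b$ of $X$ and some $w\ne b$.*

**Lemma 2.** *If $f(\mathbf x)=y$ and $x_i'\in[x_i,y]$, then $f(x_i',\mathbf x_{-i})=y$.*

Thus we may *slide* any agents toward the facility without moving it.

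Now fix an agent $i$ and a losing set $C\not\ni i$, possibly empty, such that $B=N\setminus(C\cup\{i\})$ is nonempty. Define

$$F(a,b,c)=f(a^{\{i\}},b^B,c^C),\qquad O(b,c)=\{F(a,b,c):a\in X\},$$

$$\mu=\sum_{k\in B}\alpha_{ik},\qquad \nu=\sum_{k\in C}\alpha_{ik}.$$

By EPIC, $F(a,b,c)$ minimizes $\|y-a\|-\mu\|y-b\|-\nu\|y-c\|$ over $y\in O(b,c)$. Since $C$ is losing, $b\in O(b,c)$.

**Lemma 3.**

*(a) If $y=F(a,b,c)\notin\{a,b\}$, then $\cos\angle ayb\le\mu-\nu$.*

*(b) If $w\in O(b,c)$, then $[b,w]\subseteq O(b,c)$.*

Call $v\in\mathbb S$ *available* if $b+tv\in O(b,c)$ for some $t>0$. Let $K(b,c)$ be the closure of the set of available directions. Let $g(z)$ be the one-sided derivative of $\|\cdot-c\|$ at $b$ in direction $z$. That is, $g(z)=\|z\|$ if $c=b$, and $g(z)=-\langle z,c-b\rangle/\|c-b\|$ otherwise.

**Lemma 4.** *Let $b$ be an interior point of $X$, and let $c\in X$.*

*(a) If $e\in K(b,c)$, then $F(b+\varepsilon e,b,c)\ne b$ for all small $\varepsilon>0$.*

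*(b) Suppose that $\cos\angle ayb\le\kappa$ for every $a$ with $y=F(a,b,c)\notin\{a,b\}$. Then every boundary point $v_0$ of $K(b,c)$ in $\mathbb S$ satisfies $\mu+\nu g(v_0)\le\kappa$.*

When $c=b$, the objects $F$, $O$ and $K$ do not depend on $C$. We abbreviate them as $F(a,b)$, $O(b)$ and $K(b)$. The next lemma turns local information into a global conclusion.

**Lemma 5.** *If $K(b)$ has no boundary point in $\mathbb S$ for any interior point $b$, then $i$ is a dictator or $\{i\}$ is losing.*

### 3.2 The First Losing Agent

Suppose that all agents other than $i$ share a location $b$, and that $i$ is at $a$. Up to a constant, agent $k$ then has cost $(1-\beta_k+\alpha_{ki})\|y-b\|-\alpha_{ki}\|y-a\|$. The largest relative weight that any of these agents puts on $i$ is therefore

$$\theta_i=\max_{k\ne i}\frac{\alpha_{ki}}{1-\beta_k+\alpha_{ki}}<1 .$$

The usual argument that co-located agents behave as one agent does not apply, because moving one agent changes the costs of the others. We obtain the following substitute by moving them alternately in very small steps.

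**Lemma 6.** *Let $y=F(a,b)$. Then $\|y-b\|-\theta_i\|y-a\|\le\|a-b\|$. If $y\notin\{a,b\}$, then $\cos\angle ayb\le\theta_i$.*

**Proposition 1.** *Every regular component $G$ contains an agent $i$ such that $i$ is a dictator or $\{i\}$ is losing.*

*Proof.* We first find $i\in G$ with $\theta_i<\beta_i$. The function $t\mapsto t/(1-\beta_k+t)$ is strictly increasing and equals $\beta_k$ at $t=\beta_k$. Hence the $k$-th term in the definition of $\theta_i$ is at most $\beta_k$, with equality only if $\alpha_{ki}=\beta_k$.

Let $i$ maximize $\beta_i$ over $G$, so that $\beta_i>0$. If $\theta_i\ge\beta_i$, then some $k\in G$ has $\beta_k=\beta_i$ and has $i$ as its only rival. If also $\theta_k\ge\beta_k$, then in the same way some agent has $k$ as its only rival. Rivalry is mutual, so this agent is $i$. Then $G=\{i,k\}$ is a symmetric pair, a contradiction. So one of $i$ and $k$ has the required property, and we call that agent $i$.

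Apply Lemma 4(b) with $C=\emptyset$, so that $\mu=\beta_i$ and $\nu=0$. By Lemma 6 we may take $\kappa=\theta_i$. For interior $b$, a boundary point of $K(b)$ would give $\beta_i\le\theta_i$. Hence there is none, and Lemma 5 applies. ∎

### 3.3 Enlarging a Losing Set

Under the median mechanism, individuals are losing but large unions of them are not. The next proposition rules out this pattern among rivals.

**Proposition 2.** *Let $C$ be losing, and let $i\notin C$ have a rival in $C$. Then $i$ is a dictator or $C\cup\{i\}$ is losing.*

*Proof.* Suppose that $i$ is not a dictator. Then $B=N\setminus(C\cup\{i\})$ is nonempty. We use the notation of Section 3.1, where now $\nu>0$.

**Step 1: $\{i\}$ is losing.** Apply Lemma 4(b) with $c=b$ and $\kappa=\mu-\nu$, as Lemma 3(a) allows. For interior $b$, a boundary point of $K(b)$ would give $\mu+\nu\le\mu-\nu$. Hence there is none, and Lemma 5 proves the claim.

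**Step 2: $O(b,c)\subseteq[b,c]$ whenever $b$ is interior and $c\ne b$.** Let $w\in O(b,c)\setminus\{b,c\}$, and let $u_b,u_c$ be the unit vectors from $w$ toward $b$ and $c$. By Lemma 1(b), $F(w,b,c)=w$. Slide $B$ to $b'=w+\varepsilon u_b$ and $C$ to $c'=w+\varepsilon u_c$, so that $F(w,b',c')=w$. By Step 1, $F(w,b',b')=b'$. Lemma 1(a) for the set $C$ gives $\|w-c'\|\le L\|b'-c'\|$, that is,

$$\|u_b-u_c\|\ge 1/L.\tag{2}$$

Put $e=(c-b)/\|c-b\|$. By Lemmas 3(a) and 4(b), any boundary point $v_0$ of $K(b,c)$ satisfies $\mu-\nu\langle v_0,e\rangle\le\mu-\nu$, which forces $v_0=e$. Since $d\ge2$, the set $\mathbb S\setminus\{e\}$ is connected and dense in $\mathbb S$. Hence either $K(b,c)\subseteq\{e\}$ or $K(b,c)=\mathbb S$.

In the second case, Lemma 3(b) gives points $w\in O(b,c)$ arbitrarily close to $b$, in directions arbitrarily close to $-e$. For such points both $u_b$ and $u_c$ approach $e$, contradicting (2). So $O(b,c)$ lies on the ray from $b$ through $c$. A point of this ray beyond $c$ has $u_b=u_c$, so (2) excludes it.

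**Step 3: $C\cup\{i\}$ is losing.** Suppose not. We will show that a slight rotation of $[b,c]$ makes the facility jump from one end of the segment to near the other.

By Lemma 1(c), $F(w,b,w)=w$ for some interior $b$ and some $w\ne b$. Put $e=(w-b)/\|w-b\|$. Since $|\nu-\mu|<1$ and $d\ge2$, there is a unit vector $u_0\ne\pm e$ with $\langle u_0,e\rangle=\nu-\mu$. Choose $e'\in\mathbb S$ with

$$\langle u_0,e'\rangle>\nu-\mu\qquad\text{and}\qquad L(L+1)\|e-e'\|<1 .$$

Perturb $u_0$ to a unit vector $u$ with $\langle u,e\rangle<\nu-\mu<\langle u,e'\rangle$. Fix $a=b+\rho u\in X$ with $\rho>0$. For small $\varepsilon>0$, let $c=b+\varepsilon e\in[b,w]$ and $c'=b+\varepsilon e'\in X$.

At the profile $(a,b,c)$, the cost of $i$ for the point $b+te$, where $0\le t\le\varepsilon$, is $\|\rho u-te\|-\mu t-\nu(\varepsilon-t)$ up to a constant. Its derivative at $t=0$ is $\nu-\mu-\langle u,e\rangle>0$. For small $\varepsilon$ this cost is strictly increasing along $[b,c]$, so Step 2 gives

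$$F(a,b,c)=b.$$

By the same computation, at the profile $(a,b,c')$ the cost of $i$ is strictly decreasing along $[b,c']$. So $y'=F(a,b,c')$ is the point of $O(b,c')$ nearest to $c'$.

Lemmas 3(b) and 1(b) give $F(c,b,w)=c$. By Lemma 1(a) for the set $C$, the point $F(c,b,c')\in O(b,c')$ is within $L\|c-c'\|$ of $c'$. Hence $\|y'-c'\|\le L\|c-c'\|$. Applying Lemma 1(a) to $C$ once more, now with $i$ at $a$, we obtain

$$\varepsilon=\|F(a,b,c)-c\|\le L\|y'-c\|\le L(L+1)\,\varepsilon\|e-e'\|<\varepsilon,$$

a contradiction. ∎

*Proof of Theorem 1.* We use induction on the number of regular components. If there are none, then $H=\emptyset$ is losing by Lemma 1(b).

Otherwise, let $G$ be a regular component, and suppose that it contains no dictator. Proposition 1 gives a losing singleton in $G$. Since $G$ is connected, repeated use of Proposition 2 shows that $G$ is losing.

For every $\mathbf z\in X^G$, the map $f(\mathbf z,\cdot)$ is therefore an onto EPIC mechanism for $N\setminus G$. The costs of these agents do not involve $\mathbf z$. By induction, this mechanism has a decisive set $D(\mathbf z)$ that is either $N\setminus H$ or a singleton in $H\setminus G$. Any two different sets of this kind are disjoint.

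Suppose that $\mathbf z$ and $\mathbf z'$ differ only for agent $k$, and that $D(\mathbf z)\ne D(\mathbf z')$. Place $D(\mathbf z')$ at $z_k$ and all other agents outside $G$ at some $p\ne z_k$. An agent $k$ located at $z_k$ obtains $p$ by telling the truth and obtains $z_k$ by reporting $z_k'$. This contradicts (1). Hence $D(\mathbf z)$ does not depend on $\mathbf z$, and it is decisive for $f$. ∎

### 3.4 Isolated Agents and Symmetric Pairs

Let $X=\mathbb R^d$. Suppose that agents 1 and 2 either form a symmetric pair with weight $\gamma$ or are both isolated, in which case we put $\gamma=0$. Let $Q$ be the closed circular cone of half-angle $\frac12\arccos\gamma$ around a fixed direction. Any $z,z'\in Q$ satisfy $\langle z,z'\rangle\ge\gamma\|z\|\|z'\|$.

**Mechanism 1 (Cone Mechanism (Cone-M)).** If $x_1-x_2\in Q$, output $x_1$. If $x_2-x_1\in Q$, output $x_2$. Otherwise, the plane spanned by $x_2-x_1$ and the axis meets $Q$ in a sector. Label the unit vectors along its edges $v_1,v_2$ so that $x_2-x_1=sv_1-tv_2$ with $s,t>0$. Output $x_1+sv_1=x_2+tv_2$.

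Such a labeling exists because a vector outside the sector and its negative has coefficients of opposite signs in the basis of edge vectors.

*Proof of Theorem 2.* Under the stated condition, $|N\setminus H|\le1$. If $H$ is losing, then $N\setminus H$ is a decisive singleton. So Theorem 1 gives a dictator in either case.

If the condition fails and $X=\mathbb R^d$, consider Cone-M. It is onto and is not a dictatorship. Only agents 1 and 2 affect the outcome, so by symmetry it suffices to check EPIC for agent 1.

In all three cases the outcome has the form $x_1+sv_1=x_2+tv_2$, where $s,t\ge0$ and $v_1,v_2\in Q$ are unit vectors. Moreover, $st=0$ or $\langle v_1,v_2\rangle=\gamma$. If $s=0$, agent 1 has its favorite location. Otherwise, every report of agent 1 yields a point $x_2+z$ with $z\in Q$, and

$$\|x_2+z-x_1\|-\gamma\|z\|\ \ge\ \langle v_1,\,z+sv_1-tv_2\rangle-\gamma\|z\|\ \ge\ s-\gamma t .$$

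Up to the same constant, the left side is the cost of that report and the right side is the truthful cost. ∎

## 4 Social Cost

We now turn to the group model, with $n\ge3$ and $X$ of diameter one. As observed in [17], the social cost can be written as

$$\mathrm{SC}(y,\mathbf x)=\sum_ic_i(y,\mathbf x)=\sum_i\bigl((1-\beta_i)\|y-x_i\|+\beta_i\bigr).\tag{3}$$

A mechanism has *approximation ratio* at most $\rho$ if, on every profile, its social cost is at most $\rho$ times the minimum $\mathrm{OPT}$.

**Proposition 3.** *A dictatorship is SP even when groups are private, and its approximation ratio is at most $n-1$.*

*Proof.* The dictator obtains its favorite location, and no other report matters. Let agent 1 be the dictator and let $y^*$ be optimal. Put $r_k=\|y^*-x_k\|\le1$ and $s_k=(1-\beta_k)r_k+\beta_k\ge\max\{r_k,\beta_k\}$. By (3) and the triangle inequality,

$$\mathrm{SC}(x_1,\mathbf x)\le\beta_1+\sum_{k\ne1}(s_k+r_1)=\mathrm{OPT}+(n-2)r_1+\beta_1r_1 .$$

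We have $r_1\le s_1$. If $\beta_1>0$, then agent 1 has a group member $k$ with $s_k\ge\beta_1$. In either case, the last two terms sum to at most $(n-2)\mathrm{OPT}$. ∎

For the lower bounds, fix $0<\beta<1$ and let all agents belong to one group with factor $\beta/(n-1)$. Place a dictator at one end of a diameter of $X$ and everyone else at the other end. By (3), the ratio on this profile is

$$R(\beta)=\frac{n-1+\beta}{1+(n-1)\beta},$$

which tends to $n-1$ as $\beta\to0$.

### 4.1 Private Locations and Public Group Memberships

With positive congestion the optimum is positive, so a finite ratio does not force a mechanism to be onto. For SP mechanisms, the next lemma removes this assumption.

**Lemma 7.** *If all agents form one group with a positive factor, then every SP mechanism is constant or onto.*

**Theorem 3.** *Let all agents form one public group with factor $\beta/(n-1)$. Every onto EPIC mechanism has ratio at least $R(\beta)$. Every SP mechanism is constant or a dictatorship, and has ratio at least $\min\{R(\beta),\frac{1+\beta}{2\beta}\}$.*

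*Proof.* By Theorem 2, an onto EPIC mechanism is a dictatorship, so its ratio is at least $R(\beta)$. By Lemma 7, it remains to consider a constant mechanism. Place all agents at a point at distance at least $1/2$ from its outcome. By (3), the ratio is at least $\bigl(\frac{1-\beta}2+\beta\bigr)/\beta=\frac{1+\beta}{2\beta}$. ∎

### 4.2 Private Locations and Group Memberships

Here each agent reports a location and a group, and the factors of the groups are public. Definition 1 applies with these pairs in place of locations.

**Theorem 4.** *Suppose that there are two groups, with factors $0$ and $\beta/(n-1)$. When both locations and memberships are private, every EPIC mechanism has ratio at least $R(\beta)$.*

*Proof.* We may assume that the ratio is finite. Put all agents at $p$ and in the first group. Then $\mathrm{OPT}=0$, so the outcome is $p$.

Change the agents' true groups to the second group, one at a time. At each step, the changed agent can obtain its unique favorite location $p$ by reporting the first group. So the outcome remains $p$.

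Hence the restriction of the mechanism to profiles with everyone in the second group is onto and EPIC. By Theorem 2 it is a dictatorship, and its ratio is at least $R(\beta)$. ∎

### 4.3 Randomized Mechanisms

The jump at zero congestion can be avoided by randomizing. Let $X\subseteq\mathbb R^2$ be an axis-parallel rectangle. Suppose that the planner knows a bound $\beta\in(0,1/16]$ on all the $\beta_i$. Put $\eta=\sqrt\beta$ and $\xi=\eta/(1-\beta)$.

**Mechanism 2 (Random Quantile Mechanism (RQ-M)).** With probability $\xi$, output the location of a uniformly random agent. Otherwise, draw $\tau$ uniformly from $[\frac12-\eta,\frac12+\eta]$ and output the $\lceil\tau n\rceil$-th smallest report in each coordinate.

**Theorem 5.** *In this setting, RQ-M is SP in expectation, even when groups are private. Its expected social cost is at most $(\sqrt2+O(\sqrt\beta))\,\mathrm{OPT}$, uniformly in $n$.*

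*Proof.* The mechanism ignores groups. Suppose that an agent misreports its location by a distance $\delta$. The first branch raises its expected cost by at least $\xi(1-\beta)\delta/n=\eta\delta/n$.

In the second branch, no coordinate of the facility moves closer to the agent, so its own distance does not decrease. In each coordinate, the absolute changes of the $n$ order statistics sum to the absolute change in the report. Each rank is selected with probability at most $1/(2\eta n)$. Hence the facility moves by at most $\sqrt2\,\delta/(2\eta n)$ in expectation. The expected congestion cost falls by at most $\beta$ times this amount, which is at most $\eta\delta/n$. So the misreport is not profitable.

For the ratio, consider one coordinate, with reported values $t_1,\dots,t_n$ and selected value $t$. At least $(\frac12-\eta)n$ of the values are at most $t$, and at least as many are at least $t$. Let $z>t$ and $m=|\{i:t_i\le t\}|$. Then

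$$\sum_i|t_i-t|-\sum_i|t_i-z|\le(n-2m)(z-t),\qquad \sum_i|t_i-z|\ge m(z-t).$$

The case $z<t$ is symmetric. So $t$ minimizes the total distance in this coordinate up to a factor $\frac{1+2\eta}{1-2\eta}$. Passing from the $\ell_1$ norm to the Euclidean norm loses a factor $\sqrt2$. By the triangle inequality, a uniformly random agent approximates the total distance within a factor $2$. By (3), congestion loses at most a further factor $1/(1-\beta)$. The ratio is therefore at most

$$\frac1{1-\beta}\Bigl(\sqrt2\,\frac{1+2\eta}{1-2\eta}+2\xi\Bigr)=\sqrt2+O(\sqrt\beta).\qquad∎$$

## 5 Conclusion and Future Work

For mutual rivalries with total weights below one, we determined when deterministic, onto, ex post incentive compatible facility location in $\mathbb R^d$, $d\ge2$, must be dictatorial. Scaling all weights down does not change the answer. The positive results for the congested line and for the uncongested plane therefore have no common deterministic extension.

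Several questions remain. We have not classified EPIC mechanisms that are not onto, and our proof does not cover the boundary case $\beta_i=1$. Positive externalities also need a different argument, since Proposition 2 uses the sign of $\nu$. Finally, the best randomized ratio as a function of the congestion level is unknown.

## Appendix A: Missing Proofs

### Proof of Lemma 1

(a) Start from reports of $S$ that give $w$, and move the members of $S$ to $p$ one at a time. Each mover, when located at $p$, weakly prefers the new outcome to the previous one. By (1), each move multiplies the distance from the outcome to $p$ by at most $\lambda$.

(b) If $p$ lies in the closure of $O_S(\mathbf x_{-S})$, then (a) gives $f(p^S,\mathbf x_{-S})=p$. This proves the first sentence. Since $f$ is onto, the case $S=N$ shows that $N$ is decisive.

(c) Suppose that there are no such $b$ and $w$. By (b), $f(\mathbf x_S,b^{N\setminus S})=b$ for all $\mathbf x_S$ and all interior $b$. The closed set $O_{N\setminus S}(\mathbf x_S)$ then contains the interior of $X$, so it equals $X$. By (b), $N\setminus S$ is decisive. ∎

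### Proof of Lemma 2

Assume $x_i'\ne x_i$, and let $y'=f(x_i',\mathbf x_{-i})$. EPIC at the two profiles gives

$$\|y-x_i\|-h(y)\le\|y'-x_i\|-h(y'),\qquad \|y'-x_i'\|-h(y')\le\|y-x_i'\|-h(y),$$

with the same $\beta$-Lipschitz function $h$. Add these and use $x_i'\in[x_i,y]$ to get $\|x_i-x_i'\|+\|y'-x_i'\|\le\|y'-x_i\|$. By the triangle inequality this is an equality. Hence $x_i'\in[x_i,y']$, and both displayed inequalities are tight.

So $y$ and $y'$ lie on a common ray from $x_i$, and $\|y-y'\|=|h(y)-h(y')|\le\beta\|y-y'\|$. Since $\beta<1$, we have $y'=y$. ∎

### Proof of Lemma 3

(a) Slide $C$ all the way to $y$, and slide $B$ to the point $b'\in[y,b]$ at distance $\varepsilon$ from $y$. The outcome is still $y$. Since $C$ is losing, agent $i$ can obtain $b'$ by reporting it. EPIC gives

$$\|y-a\|-\mu\varepsilon\le\|b'-a\|-\nu\varepsilon=\|y-a\|-\varepsilon\cos\angle ayb-\nu\varepsilon+o(\varepsilon).$$

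Letting $\varepsilon\to0$ proves the claim.

(b) Assume $w\ne b$. Put $T=\|w-b\|$ and $a_t=b+t(w-b)/T$ for $0\le t\le T$. Let $h(y)=\mu\|y-b\|+\nu\|y-c\|$ and $y_t=F(a_t,b,c)$. Define

$$\psi(t)=h(a_t)+\min_{y\in O(b,c)}\bigl(\|y-a_t\|-h(y)\bigr).$$

The function $\psi$ is continuous, and the minimum is attained at $y_t$. Hence $\psi(t)\ge(1-\beta)\|y_t-a_t\|$, and $\psi(t)=0$ exactly when $y_t=a_t$. By Lemma 1(b), $\psi(T)=0$. It suffices to show that $\psi$ vanishes everywhere.

Let $t>0$ satisfy $\psi(t)>0$, and put $\chi=\angle y_ta_tb$. If $y_t=b$, then $\chi=0$. Otherwise $\chi\le\pi-\angle a_ty_tb$, and part (a) applies. In both cases $\cos\chi\ge\nu-\mu$.

Use $y_t$ as a candidate for the minimum at $t-\delta$, and note that $h(a_{t-\delta})\le h(a_t)-(\mu-\nu)\delta$. As $\delta\downarrow0$,

$$\psi(t-\delta)\le\psi(t)-\delta(\cos\chi+\mu-\nu)+o(\delta)\le\psi(t)+o(\delta).$$

So the lower left Dini derivative of $\psi$ is nonnegative at every $t>0$ where $\psi$ is positive. A continuous function with this property is nondecreasing on every interval on which it is positive. It therefore cannot return from a positive value to zero. Since $\psi(T)=0$, we conclude that $\psi\equiv0$. ∎

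### Proof of Lemma 4

(a) Choose an available direction $v$ with $\lambda\|v-e\|<1$. By Lemma 3(b), $b+\varepsilon v\in O(b,c)$ for all small $\varepsilon$. By (1), the outcome is within $\lambda\varepsilon\|v-e\|<\varepsilon$ of $b+\varepsilon e$, so it is not $b$.

(b) Let $\widehat K=\{tv:t\ge0,\ v\in K(b,c)\}$, which is a closed cone. Choose $e\in\mathbb S\setminus K(b,c)$ with $\lambda\|e-v_0\|<1$, and write $F(b+\varepsilon e,b,c)=b+\varepsilon z_\varepsilon$. Then $z_\varepsilon\in\widehat K$. Comparing with the option $b$ in (1) gives $\|z_\varepsilon-e\|\le\lambda$. So $z_\varepsilon\to z\in\widehat K$ along some sequence $\varepsilon\to0$.

With $h$ as in the previous proof, the rescaled cost of agent $i$ for the point $b+\varepsilon z'$ is

$$\|z'-e\|-\frac{h(b+\varepsilon z')-h(b)}{\varepsilon}.$$

As $\varepsilon\to0$, this converges uniformly on bounded sets to

$$\Psi(z')=\|z'-e\|-\mu\|z'\|-\nu g(z').$$

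For every available $v$ and every $t\ge0$, Lemma 3(b) gives $b+\varepsilon tv\in O(b,c)$ for small $\varepsilon$. Hence $\Psi(z)\le\Psi(tv)$. By continuity, $z$ minimizes $\Psi$ on $\widehat K$.

In particular $\Psi(z)\le\Psi(v_0)$, and the calculation behind (1) gives $\|z-e\|\le\lambda\|v_0-e\|<1$. So $z\ne0$. Also $z\ne e$, because $e\notin\widehat K$. Put $v=z/\|z\|$. The function $t\mapsto\Psi(tv)$ is differentiable at its minimizer $t=\|z\|>0$, which gives

$$\mu+\nu g(v)=\frac{\langle z-e,v\rangle}{\|z-e\|}.$$

The right side is the cosine of the angle at $z$ between $e$ and $0$. It is the limit of $\cos\angle ayb$ for $a=b+\varepsilon e$ and $y=b+\varepsilon z_\varepsilon$, so it is at most $\kappa$. Finally, let $e\to v_0$. Then $v\to v_0$, and the claim follows. ∎

### Proof of Lemma 5

Since $\mathbb S$ is connected, $K(b)$ is empty or equal to $\mathbb S$ for every interior $b$. Let $P=\{b\in X:O(b)=\{b\}\}$. By Lemma 1(b), $P=\bigcap_{a\in X}O_{N\setminus\{i\}}(a)$, so $P$ is closed. We first show:

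$$\text{if } y=F(a,b)\text{ is an interior point and }y\ne a,\text{ then }y\in P.\tag{4}$$

Indeed, sliding gives $F(a',y)=y$ for all $a'\in[a,y]$. By Lemma 4(a), $K(y)\ne\mathbb S$. So $K(y)$ is empty, which means $y\in P$.

Suppose that $\{i\}$ is not losing. By Lemma 1(c), some interior point $q$ lies outside $P$. Let $U$ be the set of interior points whose distance to $q$ is less than $\operatorname{dist}(q,P)$, where $\operatorname{dist}(q,\emptyset)=\infty$. The set $U$ is open, convex and disjoint from $P$.

Fix $b\in U$. The set $O(b)\cap U$ is nonempty and closed in $U$. It is also open. Indeed, if $a$ is close enough to one of its points, then $F(a,b)\in U$ by (1), and hence $F(a,b)=a$ by (4). Since $U$ is connected, $F(a,b)=a$ for all $a,b\in U$.

Now suppose that $a\in U$, $w\in\overline U$ and $F(a,w)=w$. Lemma 1(a) gives $\|a-b\|\le L\|w-b\|$ for all $b\in U$. Letting $b\to w$ shows that $a=w$.

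If $P$ were nonempty, a point $w\in P$ nearest to $q$ would lie in $\overline U$ and satisfy $F(q,w)=w$. This would force $q=w$, which is false. So $P$ is empty, $U$ is the interior of $X$, and $\overline U=X$. The previous paragraph and Lemma 1(c) show that $N\setminus\{i\}$ is losing. That is, $i$ is a dictator. ∎

### Proof of Lemma 6

The case $a=b$ follows from Lemma 1(b), so assume $a\ne b$. Agent $i$ stays at $a$, and the others move from $a$ to $b$. Put $\Gamma=2/(1-\beta)$.

**One move.** Let $q=sa+(1-s)q'$ with $0<s\le1$ and $q'\ne a$. Suppose that every agent other than $i$ is at $q$ or at $q'$. Let agent $k$ move from $q$ to $q'$, changing the outcome from $z$ to $z'$. For a point $p$, write

$$\Delta_p=\|z'-p\|-\|z-p\|,\qquad \Sigma_p=\|z'-p\|+\|z-p\|,$$

and put $\delta=\Delta_q-\Delta_{q'}$. We claim that

$$\Delta_{q'}-\theta_i\Delta_a\le\Gamma\delta.\tag{5}$$

Let $\sigma\in[0,1)$ be the total weight that $k$ puts on the agents at $q$ other than $i$. EPIC for $k$ at its two locations gives

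$$\Delta_{q'}\le\alpha_{ki}\Delta_a+(\beta_k-\alpha_{ki})\Delta_{q'}+\sigma\delta\le\Delta_q .$$

With $\omega=1-\beta_k+\alpha_{ki}\ge1-\beta$, it follows that

$$\delta\ge0\qquad\text{and}\qquad|\omega\Delta_{q'}-\alpha_{ki}\Delta_a|\le\delta.\tag{6}$$

If $\Delta_a\ge0$, then (5) follows from (6) and $\alpha_{ki}/\omega\le\theta_i$.

Suppose that $\Delta_a<0$, so that $\Sigma_a>0$. The identity $(z-q)-(1-s)(z-q')=s(z-a)$ and the same identity for $z'$ give $|\Sigma_q-(1-s)\Sigma_{q'}|\le s\Sigma_a$. The function $p\mapsto\Delta_p\Sigma_p=\|z'-p\|^2-\|z-p\|^2$ is affine. Therefore

$$s\Delta_a\Sigma_a=\Delta_q\Sigma_q-(1-s)\Delta_{q'}\Sigma_{q'}\ \ge\ \Delta_{q'}\bigl(\Sigma_q-(1-s)\Sigma_{q'}\bigr)\ \ge\ -s|\Delta_{q'}|\Sigma_a .$$

So $|\Delta_a|\le|\Delta_{q'}|$. By (6), $\omega|\Delta_a|\le\alpha_{ki}|\Delta_a|+\delta$, which gives $|\Delta_a|\le\delta/(1-\beta)$. Also by (6), $\Delta_{q'}\le\delta/\omega\le\delta/(1-\beta)$. Since $\theta_i<1$, these two bounds prove (5).

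**Many moves.** Divide $[a,b]$ into $M$ steps of length $\varepsilon=\|a-b\|/M$, with endpoints $q_0=a,\dots,q_M=b$. Define

$$Y_t=F(a,q_t),\qquad W_t=\|Y_t-q_t\|-\theta_i\|Y_t-a\|,\qquad \varphi_t(z)=\|z-q_{t+1}\|-\|z-q_t\|.$$

Move the agents other than $i$ from $q_t$ to $q_{t+1}$ one at a time, and sum (5). Since $|\varphi_t|\le\varepsilon$, we get

$$W_{t+1}\le W_t+\varepsilon+\Gamma\bigl(\varphi_t(Y_t)-\varphi_t(Y_{t+1})\bigr).\tag{7}$$

Fix $r>0$, and let $t_0$ be the last index with $\|Y_{t_0}-q_{t_0}\|\le r$. It exists because $Y_0=a$, and it satisfies $W_{t_0}\le r$. For $t_0<t<M$, put $\ell=\|Y_t-q_t\|>r$. The parallelogram law gives

$$\varphi_t(Y_t)-\varphi_{t-1}(Y_t)\le2\sqrt{\ell^2+\varepsilon^2}-2\ell\le\varepsilon^2/r .$$

Sum (7) over $t_0\le t<M$ and group the terms by $Y_t$. The two unpaired terms contribute at most $2\varepsilon$, so

$$W_M\le r+\|a-b\|+\Gamma\bigl(2\varepsilon+M\varepsilon^2/r\bigr).$$

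Letting $M\to\infty$ and then $r\to0$ proves the first claim.

For the second claim, slide $i$ to the point $a'\in[y,a]$ at distance $\varepsilon$ from $y$. The first claim gives

$$\|y-b\|-\theta_i\varepsilon\le\|a'-b\|=\|y-b\|-\varepsilon\cos\angle ayb+o(\varepsilon).$$

Let $\varepsilon\to0$. ∎

### Proof of Lemma 7

All agents have the same total weight $\beta>0$. Fix the reports of everyone except $i$. Let $O$ be the option set of $i$, and let $Y(x)$ be the outcome when $i$ reports $x$. Apply SP to the true profile in which $i$ is at $x$ and everyone else is at $Y(x)$. This gives

$$\|w-x\|\ge\|Y(x)-x\|+\beta\|w-Y(x)\|\qquad\text{for all }w\in O.\tag{8}$$

In particular, $Y(x)$ is a nearest point of $O$ to $x$, and $O$ is closed.

Suppose that $O\ne X$. Take $x\in X\setminus O$, and put $y=Y(x)$ and $\rho=\|y-x\|>0$. Let $x'\in X$ satisfy $\|x'-x\|<\beta\rho/2$, and put $y'=Y(x')$. The segment $[x,x']$ stays at distance at least $\rho/2$ from $O$. On this segment, the gradient of $\Delta(p)=\|y'-p\|-\|y-p\|$ is a difference of two unit vectors and has norm at most $4\|y-y'\|/\rho$. Adding (8) at $x$ and at $x'$ gives

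$$2\beta\|y-y'\|\le\Delta(x)-\Delta(x')\le\frac{4\|x-x'\|}{\rho}\,\|y-y'\|,$$

so $y'=y$. Thus $Y$ is locally constant on $X\setminus O$.

The nonempty set $A=\{p\in X\setminus O:Y(p)=y\}$ is therefore open and closed in $X\setminus O$. Any limit point of $A$ in $O$ must be $y$, because $y$ is a nearest point of $O$ to every member of $A$. So $A$ is open and closed in $X\setminus\{y\}$, which is connected since $d\ge2$. It follows that $O=\{y\}$.

Hence every individual option set is a single point or all of $X$. If one of them is $X$, the mechanism is onto. Otherwise no single report ever changes the outcome, and the mechanism is constant. ∎
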